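\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\calE}{{\mathcal E}}
\newcommand{\calH}{{\mathcal H}}
\newcommand{\calV}{{\mathcal V}}
\newcommand{\calW}{{\mathcal W}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{trace}

\title[Reducing derivatives of matrix functions to the Hermitian case]{A reduction of Fr\'echet derivatives of matrix functions to the Hermitian case, with applications to Schatten norm estimates and trace formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Crouzeix and Kressner bounded the Fr\'echet derivative of a matrix function $f(A)$, in the Frobenius norm, by a constant times the maximum of $|f'|$ on the numerical range $W(A)$. We show that derivatives of any order can be estimated in any norm by a reduction to Hermitian matrices. For $f$ analytic near $W(A)$, the $k$th derivative of $f$ at $A$ is a limit of averages of $k$th derivatives of polynomials $q$ at the Hermitian parts of $e^{-\ii\theta}A$. On the respective numerical ranges, the maximum of $|q^{(k)}|$ is at most twice that of $|f^{(k)}|$, and the factor $2$ is optimal for every $k$. For functions of $d$ matrices in the Kronecker sense, we obtain the same reduction with the factor $150^d$.

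As applications, we derive dimension-free bounds for all derivatives in Schatten norms with exponents in $(1,\infty)$, as well as Lipschitz and H\"older estimates. We also prove that a perturbation of an arbitrary bounded operator by an element of the $k$th Schatten class has an integrable spectral shift function of order $k$ on the boundary of any convex body containing both numerical ranges. None of the constants depends on the shape of the convex set.
\end{abstract}

\maketitle

\section{Introduction}

Let $W(A)=\{v^*Av:\ \|v\|_2=1\}$ denote the numerical range of $A\in\C^{n\times n}$. We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{S_p}$ for the Schatten $p$-norm, and $\|f\|_\Omega$ for the supremum of $\|f(z)\|_2$ over a set $\Omega$. For $f$ analytic near $W(A)$, Crouzeix's inequality
\begin{equation}\label{eq:crouzeix}
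 \|f(A)\|_2\le 2\,\|f\|_{W(A)}
\end{equation}
was recently proved by Jin~\cite{Jin} and by Lorist and Schwenninger~\cite{LS}, after Crouzeix and Palencia~\cite{CP} had obtained the constant $1+\sqrt2$. From a bivariate version of the latter result, Crouzeix and Kressner~\cite{CK} deduced that the Fr\'echet derivative of $f$ at $A$ satisfies
\begin{equation}\label{eq:ck}
 \|Df\{A\}(E)\|_F\le(1+\sqrt2)^2\,\|f'\|_{W(A)}\|E\|_F .
\end{equation}
Their argument treats $Df\{A\}$ as an operator on a Hilbert space, which ties it to the first derivative and to the Frobenius norm. For Hermitian matrices there is a much deeper theory. It includes Lipschitz estimates in Schatten norms~\cite{PS,CMPS,CPSZ}, H\"older estimates~\cite{AP1,AP2}, and the bounds for higher derivatives that settled Koplienko's conjecture~\cite{PSS}. In this work we show that these results carry over to arbitrary matrices once the spectral interval is replaced by the numerical range.

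The Hermitian matrices to be used are
\[
 A_\theta:=\tfrac12\big(e^{-\ii\theta}A+e^{\ii\theta}A^*\big),\qquad 0\le\theta\le\pi .
\]
To see how they determine $f(A)$, take a polynomial $f$ and average $f(A+\lambda A^*)$ over $|\lambda|=1$. This gives $f(A)=\frac1\pi\int_0^\pi f(2e^{\ii\theta}A_\theta)\dd\theta$. The formula is of little use for estimates, because it evaluates $f$ far outside $W(A)$. However, we are free to let the polynomial depend on $\lambda$, and a good choice repairs this defect.

Let $D^kf\{A\}$ denote the $k$-linear map
\[
 D^kf\{A\}(E_1,\dots,E_k):=\partial_{t_1}\cdots\partial_{t_k}f(A+t_1E_1+\dots+t_kE_k)\big|_{t=0},
\]
with $D^0f\{A\}=f(A)$. Our main result (Theorem~\ref{thm:main}) is that, for every $k\ge0$ and \emph{every} seminorm $\tn{\cdot}$ on such maps,
\begin{equation}\label{eq:main}
 \tn{D^kf\{A\}}\le 2\,\|f^{(k)}\|_{W(A)}\,\sup_{\theta,q}\,\tn{D^kq\{A_\theta\}}.
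\end{equation}
The supremum is over $\theta\in[0,\pi]$ and all polynomials $q$ with $\|q^{(k)}\|_{W(A_\theta)}\le1$. In this sense, nonnormality costs at most a factor $2$, whatever the order and the norm. The factor cannot be lowered for any $k$. Indeed, for $\tn{L}=\|L(I,\dots,I)\|_2$ we have $\tn{D^kf\{A\}}=\|f^{(k)}(A)\|_2$ and the supremum equals $1$. Equality then holds for $A=\left[\begin{smallmatrix}0&2\\0&0\end{smallmatrix}\right]$ and $f^{(k)}(z)=z$.

Section~\ref{sec:multi} extends~\eqref{eq:main} to the multivariate matrix functions of~\cite{CK} and their mixed derivatives. This needs an additional, geometric construction, and the resulting factor $150^d$ is not claimed to be optimal. Section~\ref{sec:schatten} contains the perturbation bounds. For instance, if $1<p,p_1,\dots,p_k<\infty$ and $1/p=\sum_j1/p_j$, then
\[
 \|D^kf\{A\}(E_1,\dots,E_k)\|_{S_p}\le c\,\|f^{(k)}\|_{W(A)}\,\|E_1\|_{S_{p_1}}\cdots\|E_k\|_{S_{p_k}},
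\]
with $c$ depending only on the exponents. In Section~\ref{sec:trace} we obtain trace formulas of all orders for arbitrary bounded operators under Schatten class perturbations, with an integrable density on the boundary of a convex body containing the numerical ranges.

The only result we use that is so far available only in preprints is the value $2$ in~\eqref{eq:crouzeix}. With~\cite{CP} in its place, the proofs give~\eqref{eq:main} with the factor $1+\sqrt2$.

\subsubsection*{Related work}
The constant of~\eqref{eq:ck} is still in use in the analysis of Krylov methods~\cite{KO}. The complete version of~\eqref{eq:crouzeix}, proved in~\cite{OAI}, reduces it to $4$. One can also reach $2$ by writing $Df\{A\}$ as $\int_0^1f'(tI\otimes A+(1-t)A^T\otimes I)\dd t$ and using Starke's observation~\cite{Starke} on numerical ranges of Kronecker sums. These arguments are confined to the Frobenius norm. For other unitarily invariant norms, dilation theory leads from $A$ to a \emph{normal} operator with spectrum on $\partial W(A)$. Together with~\cite{APPS,KPSS}, this offers another route to first order estimates. For $k\ge2$ we are not aware of the required Schatten norm bounds on general convex curves. Integrable spectral shift functions are known for self-adjoint operators~\cite{PSS} and, on the unit circle, for contractions~\cite{MNP,PSS2}.

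Expressing $f(A)$ through Hermitian matrices is the idea behind the Weyl calculus~\cite{Anderson}. It is closely related to the double layer potential of Delyon and Delyon~\cite{DD}, and formulas of this kind have recently been used in quantum algorithms~\cite{NY,WLCL}. Our starting point, Lemma~\ref{lem:ext}, is modeled on a theorem of Agler, Lykova, and Young~\cite[Theorem 1.32]{ALY}. They identify the supremum of $\|f(A)\|_2$, over all $A$ with numerical range in an ellipse, with the least norm of an extension of $f$ to the symmetrized bidisc. We include a proof of the version for convex sets needed here. It combines the duality argument of Cole, Lewis, and Wermer~\cite{CLW} with the pencil $B+\lambda B^*$ from the model theory in~\cite{AY}.

\section{Norm estimates for polynomial extensions}\label{sec:ext}

Let $\Omega\subset\C$ be nonempty, compact, and convex. We set $z_\theta:=\re(e^{-\ii\theta}z)$ and $\Omega_\theta:=\{z_\theta: z\in\Omega\}$, so that $W(A_\theta)=W(A)_\theta$. Consider the compact set
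\[
 M=M(\Omega):=\{(\lambda,w)\in\C^2:\ |\lambda|=1,\ w=z+\lambda\bar z\text{ for some }z\in\Omega\}.
\]
Its fiber over $\lambda=e^{2\ii\theta}$ is the segment $2e^{\ii\theta}\Omega_\theta$, and $w=\lambda\bar w$ holds on $M$.

A polynomial $h(\lambda,w)$ will be called an \emph{extension} of the polynomial $g$ if $h(0,w)=g(w)$. Both may be vector-valued. We associate with $h$ the polynomials
\[
 h_\theta(t):=h(e^{2\ii\theta},2e^{\ii\theta}t),\qquad\text{which satisfy}\quad \|h_\theta\|_{\Omega_\theta}\le\|h\|_M .
\]
The mean value property of the polynomial $\lambda\mapsto h(\lambda,A+\lambda A^*)$ gives
\begin{equation}\label{eq:mean}
 g(A)=\frac1\pi\int_0^\pi h_\theta(A_\theta)\dd\theta
\end{equation}
for every square matrix $A$, and in particular for scalars.

\begin{lemma}\label{lem:range}
Let $\mu$ be a probability measure on $M$ and let $\calH$ be the closure in $L^2(\mu)$ of the polynomials in $\lambda,w$. Then $\langle we,e\rangle\in\Omega$ for every unit vector $e\in\calE:=\calH\ominus\lambda\calH$.
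\end{lemma}
\begin{proof}
Put $b=\langle we,e\rangle$. For $j\ge1$, both $\lambda^je$ and $\lambda^jwe$ belong to $\lambda\calH$, so that
\[
 \int\lambda^{\pm j}|e|^2\dd\mu=0,\qquad\int\lambda^jw|e|^2\dd\mu=0 .
\]
Because $w=\lambda\bar w$, the integral $\int\lambda^{-j}w|e|^2\dd\mu$ is the complex conjugate of $\int\lambda^{j-1}w|e|^2\dd\mu$. It thus equals $\bar b$ for $j=1$ and vanishes for $j\ge2$. It follows that
\[
 \int\psi(\lambda)|e|^2\dd\mu=\int_{|\lambda|=1}\psi\,\frac{|\mathrm d\lambda|}{2\pi},\qquad
 \int w\,\psi(\lambda)|e|^2\dd\mu=\int_{|\lambda|=1}(b+\lambda\bar b)\psi\,\frac{|\mathrm d\lambda|}{2\pi}
\]
for trigonometric polynomials $\psi$, and hence for all continuous $\psi$.

Now take $\psi\ge0$ with mean one and with support shrinking to $\lambda_0=e^{2\ii\theta}$. Any weak limit point of the probability measures $\psi|e|^2\mu$ is carried by the fiber over $\lambda_0$ and has barycenter $b+\lambda_0\bar b$. The fiber is convex, so $b_\theta\in\Omega_\theta$. As this holds for every $\theta$, no line separates $b$ from $\Omega$.
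\end{proof}

\begin{lemma}\label{lem:ext}
For every $\varepsilon>0$, a polynomial $g:\C\to\C^m$ has an extension $h$ with $\|h\|_M\le K\|g\|_\Omega+\varepsilon$. Here $K=2$ if $m=1$, and $K=1+\sqrt2$ otherwise.
\end{lemma}
\begin{proof}
The extensions of $g$ are the functions $g(w)+\lambda p(\lambda,w)$ with a polynomial $p$. Let $\beta$ be the infimum of their norms on $M$; we may assume $\beta>0$. By the Hahn--Banach and Riesz theorems, there are a probability measure $\mu$ on $M$ and Borel functions $u_1,\dots,u_m$ with $\sum_i|u_i|^2=1$ such that, in the notation of Lemma~\ref{lem:range},
\[
 \beta=\sum_i\langle g_i(w),u_i\rangle,\qquad u_i\perp\lambda\calH .
\]
Let $P$ be the orthogonal projection onto $\calE$ and define $Be:=P(we)$ for $e\in\calE$. Since $\lambda\calH$ is invariant under multiplication by $w$, we have $P(w\phi)=BP\phi$ for all $\phi\in\calH$. Hence $Pg_i=g_i(B)x$ with $x=P1$. Using $g_i-Pg_i\in\lambda\calH$, we obtain
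\[
 \beta=\sum_i\langle g_i(B)x,u_i\rangle\le\Big(\sum_i\|g_i(B)x\|^2\Big)^{1/2}.
\]
The vectors $g_i(B)x$ do not change if $B$ is replaced by its compression $B_0$ to the span of $x,Bx,\dots,B^{\deg g}x$. We have $\|x\|\le1$, and $W(B_0)\subset\Omega$ by Lemma~\ref{lem:range}. Thus $\beta\le K\|g\|_\Omega$ follows from~\eqref{eq:crouzeix} if $m=1$. For $m>1$ it follows from the matrix-valued inequality $\|g(B_0)\|_2\le(1+\sqrt2)\|g\|_{W(B_0)}$ of~\cite{CP}; see also~\cite[Theorem 2.3]{CK}.
\end{proof}

Let $f$ be a scalar polynomial. We apply Lemma~\ref{lem:ext} to $f^{(k)}$ and integrate $k$ times with respect to $w$, using the Taylor coefficients of $f$ at $0$ as constants of integration. This yields an extension $H$ of $f$ with
\begin{equation}\label{eq:extk}
 \|\partial_w^kH\|_M\le2\|f^{(k)}\|_\Omega+\varepsilon .
\end{equation}
Fractional smoothness can also be preserved. For $0<\alpha<1$, let $[f]_{\alpha,\Omega}$ be the supremum of $|f(x)-f(y)|/|x-y|^\alpha$ over distinct $x,y\in\Omega$.

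\begin{lemma}\label{lem:holder}
Suppose that $\Omega$ has diameter $1$ and contains $[0,1]$. Then every scalar polynomial $f$ has an extension $H$ with $[H_\theta]_{\alpha,\Omega_\theta}\le c_\alpha[f]_{\alpha,\Omega}$ for all $\theta$, where $c_\alpha$ depends only on $\alpha$.
\end{lemma}
\begin{proof}
We may assume $[f]_{\alpha,\Omega}=1$. For $0<\delta\le1$ and a polynomial $G(\lambda,w)$, define
\[
 T_\delta G(\lambda,w):=\int_0^1G\big(\lambda,(1-\delta)w+\delta(1+\lambda)s\big)\dd s .
\]
The fiber of $M$ over $\lambda$ contains $(1+\lambda)s$ and has length at most $2$. Therefore $T_\delta$ increases neither $\|G\|_M$ nor $\|\partial_wG\|_M$, and
\begin{equation}\label{eq:smooth}
 \|G-T_\delta G\|_M\le2\delta\|\partial_wG\|_M,\qquad
 \|(1+\lambda)\partial_wT_\delta G\|_M\le2\delta^{-1}\|G\|_M .
\end{equation}
For the second bound, note that $(1+\lambda)\partial_wT_\delta G$ is $(1-\delta)/\delta$ times the difference of the integrand at $s=1$ and $s=0$. Setting $\lambda=0$ defines $T_\delta f$, and in the same way $\|f-T_\delta f\|_\Omega\le\delta^\alpha$ and $\|(T_\delta f)'\|_\Omega\le\delta^{\alpha-1}$.

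For $j\ge0$ and $\delta=2^{-j}$, the polynomial $f_j:=T_{\delta/2}f-T_\delta f$ thus satisfies $\|f_j\|_\Omega\le2\delta^\alpha$ and $\|f_j'\|_\Omega\le3\delta^{\alpha-1}$. By~\eqref{eq:extk}, it has extensions $G$ and $L$ with $\|G\|_M\le5\delta^\alpha$ and $\|\partial_wL\|_M\le8\delta^{\alpha-1}$. Then
\[
 G_j:=(1+\lambda)T_\delta G+L-T_\delta L
\]
is again an extension of $f_j$. By~\eqref{eq:smooth}, it satisfies both $\|G_j\|_M\le26\,\delta^\alpha$ and $\|\partial_wG_j\|_M\le26\,\delta^{\alpha-1}$.

We have $f=T_1f+\sum_{j<J}f_j+r_J$, where $T_1f$ is a constant and $r_J=f-T_{2^{-J}}f$ has bounded degree and coefficients tending to zero. Choose $J$ such that $|r_J'(w)|\le1$ on $M$, and put $H=T_1f+\sum_{j<J}G_j+r_J(w)$. At two points of one fiber at distance $t\le2$, the values of $H$ differ by at most
\[
 t+26\sum_{j\ge0}\min\big\{2\cdot2^{-j\alpha},\,t\,2^{j(1-\alpha)}\big\}.
\]
Splitting the sum at $2^{-j}=t$ bounds this by $t^\alpha$ times a constant depending only on $\alpha$.
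\end{proof}

\section{Norm estimate for derivatives of matrix functions}

\begin{theorem}\label{thm:main}
Let $A\in\C^{n\times n}$, let $k\ge0$, and let $f$ be analytic near $W(A)$. Then~\eqref{eq:main} holds for every seminorm on the space of $k$-linear maps from $(\C^{n\times n})^k$ to $\C^{n\times n}$.
\end{theorem}
\begin{proof}
By Runge's theorem on a convex neighborhood of $\Omega=W(A)$, it suffices to consider a polynomial $f$. Let $H$ be an extension satisfying~\eqref{eq:extk}. Then
\[
 \Phi(\lambda):=D^k\big[H(\lambda,\cdot)\big]\{A+\lambda A^*\}
\]
is a polynomial in $\lambda$ with $\Phi(0)=D^kf\{A\}$. Set $q_\theta:=(2e^{\ii\theta})^{-k}H_\theta$. Since $A+e^{2\ii\theta}A^*=2e^{\ii\theta}A_\theta$, the chain rule gives $\Phi(e^{2\ii\theta})=D^kq_\theta\{A_\theta\}$ and $q_\theta^{(k)}=(\partial_w^kH)_\theta$. Consequently,
\[
 D^kf\{A\}=\frac1\pi\int_0^\pi D^kq_\theta\{A_\theta\}\dd\theta,\qquad
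 \|q_\theta^{(k)}\|_{W(A_\theta)}\le2\|f^{(k)}\|_{W(A)}+\varepsilon .
\]
It remains to apply the seminorm and to let $\varepsilon\to0$.
\end{proof}

By the Hahn--Banach theorem, an equivalent statement is that $D^kf\{A\}$ lies in the closed convex hull of the maps $D^kq\{A_\theta\}$ with $\|q^{(k)}\|_{W(A_\theta)}\le2\|f^{(k)}\|_{W(A)}$.

\section{Extension to multivariate functions}\label{sec:multi}

For square matrices $A_1,\dots,A_d$, the calculus $f\mapsto f\{A_1,\dots,A_d\}$ of~\cite{CK} maps $z_1^{m_1}\cdots z_d^{m_d}$ to $A_d^{m_d}\otimes\dots\otimes A_1^{m_1}$. It is extended to analytic functions by Cauchy's formula.

Lemma~\ref{lem:ext} cannot be applied one variable at a time. Its extension need not depend linearly on $g$, so analyticity in the other variables may be lost. We therefore construct a linear substitute. We start from the double layer potential~\cite{DD} and, following an idea in~\cite{Crouzeix}, move the contour of its antianalytic part into the interior of the domain.

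Let $\Omega$ be a convex polygon with sides $e_j$, numbered counterclockwise, and outer unit normals $\nu_j$. For $z\in\Omega$, let $\rho_j(z)$ be the distance from $z$ to the line through $e_j$, and let $R_jz=z+2\rho_j(z)\nu_j$ be the reflection of $z$ in that line. Put $\rho=\min_j\rho_j$. The convex polygons $V_j=\{\zeta\in\Omega:\rho_j(\zeta)=\rho(\zeta)\}$ tile $\Omega$, and $V_j\cap\partial\Omega=e_j$. Their other sides form the medial axis $\Sigma$. It is a finite union of segments, each shared by two cells $V_j,V_l$. On such a segment, oriented as part of $\partial V_j$, we define $\Gamma$ by
\[
 \overline{\Gamma(\zeta,z)}\,|\mathrm d\zeta|=\frac1{2\pi\ii}\Big(\frac1{\zeta-R_jz}-\frac1{\zeta-R_lz}\Big)\mathrm d\zeta .
\]
In the interior of $\Omega$, the function $\Gamma(\zeta,\cdot)$ is analytic. It has no zeros there, because $\nu_j\ne\nu_l$ implies $R_jz\neq R_lz$.

\begin{lemma}\label{lem:axis}
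For every interior point $z$ of $\Omega$, we have $\int_\Sigma|\Gamma(\zeta,z)|\,|\mathrm d\zeta|\le8+12\sqrt2<25$.
\end{lemma}
\begin{proof}
Let $\zeta$ lie on a segment shared by $V_j$ and $V_l$, and write $\rho=\rho(\zeta)$ and $\Delta=\max\{\rho,|\zeta-z|\}$. We have $|\zeta-R_jz|\ge\Delta$, since $R_jz\notin\Omega$ and since $\zeta,z$ are on the same side of $e_j$. The same holds for $l$, and hence
\begin{equation}\label{eq:gamma}
 2\pi|\Gamma(\zeta,z)|\le|R_jz-R_lz|/\Delta^2 .
\end{equation}
Let $\gamma\in(0,\pi]$ be the angle between $\nu_j$ and $\nu_l$. Let $p_j=\zeta+\rho\nu_j\in e_j$ and $p_l=\zeta+\rho\nu_l\in e_l$ be the foot points of $\zeta$. Along the segment,
\[
 |\mathrm d\rho|=\cos(\gamma/2)|\mathrm d\zeta|,\qquad|\mathrm dp_j|=|\mathrm dp_l|=\sin(\gamma/2)|\mathrm d\zeta| .
\]

\emph{Segments with $\gamma>\pi/2$.} Here we use $|R_jz-R_lz|\le2\rho_j(z)+2\rho_l(z)$. Because $|p_j-z|\le2\Delta$,
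\[
 \frac{2\rho_j(z)}{\Delta^2}|\mathrm d\zeta|\le8\sqrt2\,\frac{\rho_j(z)|\mathrm dp_j|}{|p_j-z|^2}=8\sqrt2\,|\mathrm d\arg(p_j-z)|,
\]
and likewise for $l$. By convexity of $V_j$, an inner point of $e_j$ is the foot point of only one point of $\Sigma\cap V_j$. The foot points therefore cover $\partial\Omega$ at most once. Hence these segments contribute at most $8\sqrt2\cdot2\pi$ to the integral of~\eqref{eq:gamma}.

\emph{Segments with $\gamma\le\pi/2$.} Let $v_m$ be the vertex between $e_m$ and $e_{m+1}$, let $\gamma_m$ be its exterior angle, and put $r_m=|z-v_m|$. Interchanging $j$ and $l$ if necessary, the normals $\nu_j,\nu_{j+1},\dots,\nu_l$ turn through the angle $\gamma$. We say that the vertices $v_j,\dots,v_{l-1}$ \emph{belong} to $\zeta$. The points $R_mz$ and $R_{m+1}z$ differ by a rotation through $2\gamma_m$ about $v_m$, so
\[
 |R_jz-R_lz|\le\sum_{m=j}^{l-1}2\gamma_mr_m .
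\]
The vertices belonging to $\zeta$ lie in the triangle spanned by $p_j$, $p_l$, and the intersection of the lines through $e_j$ and $e_l$. This triangle is within distance $\rho/\cos(\gamma/2)\le\sqrt2\rho$ of $\zeta$. Hence $r_m\le(1+\sqrt2)\Delta$ for each of them.

Moreover, $v_m$ belongs to at most one point $\zeta$ with a given value of $\rho$. Indeed, $\nu_m+\nu_{m+1}$ is a combination of $\nu_j,\nu_l$ with positive coefficients. Thus $\zeta$ is the unique point of $\{\zeta'\in\Omega:\rho(\zeta')\ge\rho\}$ that is farthest in the direction $\nu_m+\nu_{m+1}$. Using $|\mathrm d\zeta|\le\sqrt2|\mathrm d\rho|$ and $\sum_m\gamma_m=2\pi$, we bound the contribution of these segments by
\[
 \sum_m2\gamma_mr_m\int_0^\infty\frac{\sqrt2\dd\rho}{\max\{\rho,\,r_m/(1+\sqrt2)\}^2}=(8+4\sqrt2)\cdot2\pi .
\]
Adding the two contributions gives the claim.
\end{proof}

\begin{lemma}\label{lem:linear}
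Let $U$ be a compact convex subset of the interior of the polygon $\Omega$, and let $\varepsilon>0$. There are complex measures $\kappa_{\theta,t}$ on $\Omega$, for $\theta\in[0,\pi]$ and $t\in U_\theta$, that have total variation at most $150$, are weakly continuous in $(\theta,t)$, and satisfy
\[
 \Big|\,g(z)-\frac1\pi\int_0^\pi\!\!\int g\dd\kappa_{\theta,z_\theta}\dd\theta\,\Big|\le\varepsilon\|g\|_\Omega
\]
for all $z\in U$ and all polynomials $g$.
\end{lemma}
\begin{proof}
Let $\sigma_\pm(\theta,t)$ be the two points at which the line $\{\zeta:\zeta_\theta=t\}$ meets $\partial\Omega$. On $e_j$ we have $\mathrm d\bar\sigma/(\bar\sigma-\bar z)=\mathrm d\sigma/(\sigma-R_jz)$. Therefore
\begin{align*}
 \frac1\pi\int_0^\pi\sum_\pm g\big(\sigma_\pm(\theta,z_\theta)\big)\dd\theta
 &=\frac1\pi\oint_{\partial\Omega}g(\sigma)\dd\arg(\sigma-z)\\
 &=g(z)-\frac1{2\pi\ii}\sum_j\int_{e_j}\frac{g(\sigma)\dd\sigma}{\sigma-R_jz}\\
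 &=g(z)+\int_\Sigma g(\zeta)\overline{\Gamma(\zeta,z)}\,|\mathrm d\zeta| ,
\end{align*}
where the last step is Cauchy's theorem on each $V_j$.

Since $\Gamma$ has no zeros, it has a continuous square root on the product of each segment of $\Sigma$ with the interior of $\Omega$. This gives an analytic function $a$ with values in $L^2(\Sigma)$ such that $a(z)^2=\Gamma(\cdot,z)$, and $\|a(z)\|_{L^2}<5$ by Lemma~\ref{lem:axis}. By Runge's theorem, there is a polynomial $b$ with coefficients in $L^2(\Sigma)$ such that
\[
 \|b(z)\|_{L^2}\le5,\qquad\|a(z)^2-b(z)^2\|_{L^1}\le\varepsilon\qquad(z\in U).
\]
Its coefficients span a finite-dimensional Hilbert space. As $25(1+\sqrt2)^2<148$, Lemma~\ref{lem:ext} provides an extension $h$ of $b$ with $\|h\|_{L^2}^2\le148$ on $M(U)$. We set
\[
 \kappa_{\theta,t}:=\delta_{\sigma_+(\theta,t)}+\delta_{\sigma_-(\theta,t)}-\overline{h_\theta(t)^2}\,|\mathrm d\zeta| ,
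\]
where $\delta_\sigma$ is the unit mass at $\sigma$. The $L^1(\Sigma)$-valued polynomial $h^2$ is an extension of $b^2$. By~\eqref{eq:mean}, the mean of $h_\theta(z_\theta)^2$ over $\theta$ is thus $b(z)^2$. The error to be estimated is therefore the modulus of $\int_\Sigma g\,\overline{(a(z)^2-b(z)^2)}\,|\mathrm d\zeta|$, which is at most $\varepsilon\|g\|_\Omega$.
\end{proof}

To pass from scalars to matrices, we use a differentiated form of Anderson's construction of the Weyl calculus~\cite{Anderson}.

\begin{lemma}\label{lem:weyl}
For $A\in\C^{n\times n}$ and $k\ge0$ there is a distribution $\calW$ on $\C$, supported in $W(A)$ and with values in the $k$-linear maps, such that
\[
 \calW\big(q^{(k)}(z)\big)=D^kq\{A\},\qquad\calW\big(q^{(k)}(z_\theta)\big)=D^kq\{A_\theta\}
\]
for all polynomials $q$ and all $\theta$.
\end{lemma}
\begin{proof}
Write $z=x+\ii y$ and $A=X+\ii Y$ with $X,Y$ Hermitian. For $a,b\in\C$, the matrix $Z=aX+bY$ satisfies $\|e^{sZ}\|_2\le e^{s\omega}$ for $s\ge0$, where $\omega=\max_{z\in W(A)}(x\re a+y\re b)$. Now $D^k\exp\{Z\}(E_1,\dots,E_k)$ is an average of products $e^{s_0Z}E_{\tau(1)}e^{s_1Z}\cdots E_{\tau(k)}e^{s_kZ}$, over permutations $\tau$ and over $s_i\ge0$ with $\sum_is_i=1$. It is therefore an entire function of $(a,b)$ bounded by $e^\omega\prod_j\|E_j\|_2$.

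The Paley--Wiener--Schwartz theorem~\cite[Theorem 7.3.1]{Hormander} yields a distribution $\calW$ supported in $W(A)$ with $\calW(e^{ax+by})=D^k\exp\{aX+bY\}$. Comparing homogeneous terms in $(a,b)$ gives $\calW(q^{(k)}(ax+by))=D^kq\{aX+bY\}$ for all polynomials $q$. We take $(a,b)=(1,\ii)$ and $(a,b)=(\cos\theta,\sin\theta)$.
\end{proof}

For a multi-index $k=(k_1,\dots,k_d)$, let $D^kf\{A_1,\dots,A_d\}$ denote the mixed Fr\'echet derivative of order $k_i\ge0$ with respect to $A_i$. For $\theta\in[0,\pi]^d$ and $z\in\C^d$, the projection $z_\theta\in\R^d$ is taken componentwise.

\begin{theorem}\label{thm:multi}
Let $f$ be analytic near $W=W(A_1)\times\dots\times W(A_d)$. For every multi-index $k$ and every seminorm,
\[
 \tn{D^kf\{A_1,\dots,A_d\}}\le150^d\,\|\partial^kf\|_W\,\sup_{\theta,q}\,\tn{D^kq\{(A_1)_{\theta_1},\dots,(A_d)_{\theta_d}\}},
\]
where $\theta\in[0,\pi]^d$ and $q$ runs over the polynomials with $\|\partial^kq\|_{W_\theta}\le1$.
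\end{theorem}
\begin{proof}
By polynomial approximation near $W$, we may assume that $f$ is a polynomial. Put $g=\partial^kf$ and denote the supremum by $N$. Let $\calW$ be the tensor product of the distributions from Lemma~\ref{lem:weyl} for the pairs $(A_i,k_i)$. Checking on monomials shows that both identities of that lemma remain valid in $d$ variables. Hence
\[
 \calW(g)=D^kf\{A_1,\dots,A_d\},\qquad\tn{\calW(F(z_\theta))}\le N\|F\|_{W_\theta}
\]
for all polynomials $F$.

Fix $r>0$, let $U_i$ be the closed $r$-neighborhood of $W(A_i)$, and put $U=U_1\times\dots\times U_d$. In each variable, we convolve $\calW$ with a smooth radial probability density supported in $|z_i|\le r$. The result is a smooth function $\calV$ supported in $U$. The mean value property gives $\int g\calV=\calW(g)$. Since $\calV$ is an average of translates of $\calW$,
\begin{equation}\label{eq:V}
 \tn{\textstyle\int F(z_\theta)\calV(z)}\le N\|F\|_{U_\theta}
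\end{equation}
for polynomials $F$, and thus for all continuous $F$. These integrals are with respect to Lebesgue measure on $\C^d$.

Choose convex polygons $\Omega_i$ that contain $U_i$ in their interior and lie within distance $2r$ of $W(A_i)$. With the corresponding measures $\kappa^i$ from Lemma~\ref{lem:linear}, define
\[
 F^\theta(t)=\int g\dd\big(\kappa^1_{\theta_1,t_1}\otimes\dots\otimes\kappa^d_{\theta_d,t_d}\big),\qquad
 G(z)=\frac1{\pi^d}\int_{[0,\pi]^d}F^\theta(z_\theta)\dd\theta .
\]
Then $F^\theta(t)$ is continuous in $(\theta,t)$ and bounded by $150^d\|g\|_{\Omega_1\times\dots\times\Omega_d}$. By~\eqref{eq:V},
\[
 \tn{\textstyle\int G\calV}\le150^dN\|g\|_{\Omega_1\times\dots\times\Omega_d}.
\]
Lemma~\ref{lem:linear}, applied to the factors of each monomial of $g$, shows that $G\to g$ uniformly on $U$ as $\varepsilon\to0$. Letting first $\varepsilon$ and then $r$ tend to zero completes the proof.
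\end{proof}

Taking products of the example after~\eqref{eq:main} shows that the factor in Theorem~\ref{thm:multi} is at least $2^d$. We do not know whether $2^d$ suffices.

\section{Application to perturbation bounds in Schatten norms}\label{sec:schatten}

Let $X$ be Hermitian with eigenvalues $t_1,\dots,t_n$, and let $k\ge1$. In an orthonormal eigenbasis of $X$, the $(i_0,i_k)$ entry of $D^kq\{X\}(E_1,\dots,E_k)$ is
\begin{equation}\label{eq:dk}
 \sum_\tau\sum_{i_1,\dots,i_{k-1}}q[t_{i_0},\dots,t_{i_k}]\,(E_{\tau(1)})_{i_0i_1}\cdots(E_{\tau(k)})_{i_{k-1}i_k},
\end{equation}
where $\tau$ runs over all permutations and $q[\,\cdot\,]$ is the divided difference. Suppose that
\begin{equation}\label{eq:exponents}
 1<p,p_1,\dots,p_k<\infty,\qquad 1/p=1/p_1+\dots+1/p_k .
\end{equation}
Potapov, Skripka, and Sukochev~\cite[Theorem 5.3]{PSS} proved that the $S_p$ norm of~\eqref{eq:dk} is at most $c_{p_1,\dots,p_k}\|q^{(k)}\|_\R\prod_j\|E_j\|_{S_{p_j}}$, with a constant depending only on the exponents. Modifying $q$ outside $W(X)$, we may replace $\R$ by $W(X)$ in this bound.

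\begin{corollary}\label{cor:derivatives}
Let $A\in\C^{n\times n}$, let $k\ge1$, and let $f$ be analytic near $W(A)$. Then
\[
 \|D^kf\{A\}(E_1,\dots,E_k)\|_F\le2\,\|f^{(k)}\|_{W(A)}\prod_j\|E_j\|_F
\]
and, under the assumption~\eqref{eq:exponents},
\[
 \|D^kf\{A\}(E_1,\dots,E_k)\|_{S_p}\le2c_{p_1,\dots,p_k}\|f^{(k)}\|_{W(A)}\prod_j\|E_j\|_{S_{p_j}} .
\]
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}, it suffices to have both bounds for Hermitian matrices, without the factor $2$. The second was quoted above. For the first, the divided differences in~\eqref{eq:dk} are bounded by $\|q^{(k)}\|_{W(X)}/k!$. We take entrywise absolute values and use submultiplicativity of the Frobenius norm.
\end{proof}

The sharpness of~\eqref{eq:main} does not imply that $2$ is optimal in these particular bounds, and we leave this question open. We next consider finite perturbations. Let $s_j$ denote the $j$th largest singular value, and let $\|\cdot\|_{S_\infty}=\|\cdot\|_2$.

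\begin{corollary}\label{cor:lipschitz}
Let $A,B\in\C^{n\times n}$ have their numerical ranges in a compact convex set $\Omega$, and let $f$ be analytic near $\Omega$. Then
\begin{align}
 \|f(A)-f(B)\|_{S_p}&\le\frac{c\,p^2}{p-1}\|f'\|_\Omega\|A-B\|_{S_p},&&1<p<\infty,\label{eq:lip}\\
 s_j\big(f(A)-f(B)\big)&\le\frac cj\,\|f'\|_\Omega\|A-B\|_{S_1},&&1\le j\le n,\label{eq:weak}\\
 \|f(A)-f(B)\|_{S_{p/\alpha}}&\le c_{\alpha,p}\,[f]_{\alpha,\Omega}\|A-B\|_{S_p}^\alpha,&&1<p\le\infty,\label{eq:hol}
\end{align}
where $0<\alpha<1$, the constant $c$ is absolute, and $c_{\alpha,p}$ depends only on $\alpha$ and $p$.
\end{corollary}
\begin{proof}
For Hermitian $A,B$ and a real interval $\Omega$, these are the theorems of~\cite{CMPS}, \cite{CPSZ}, and~\cite{AP1,AP2}, respectively. In the general case we may assume that $f$ is a polynomial and that $\Omega$ is not a point. Note that $\|A_\theta-B_\theta\|_{S_p}\le\|A-B\|_{S_p}$.

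Take $H$ from~\eqref{eq:extk} with $k=1$, so that $\|H_\theta'\|_{\Omega_\theta}\le4\|f'\|_\Omega+2\varepsilon$. The matrix polynomial
\[
 \Psi(\lambda)=H(\lambda,A+\lambda A^*)-H(\lambda,B+\lambda B^*)
\]
satisfies $\Psi(0)=f(A)-f(B)$ and $\Psi(e^{2\ii\theta})=H_\theta(A_\theta)-H_\theta(B_\theta)$. Averaging the Hermitian bound over $\theta$ and letting $\varepsilon\to0$ gives~\eqref{eq:lip}.

The Hermitian case of~\eqref{eq:weak} gives $s_i(\Psi(\lambda))\le C/i$ for $|\lambda|=1$, where $C=c(4\|f'\|_\Omega+2\varepsilon)\|A-B\|_{S_1}$. Such bounds cannot be averaged. Instead, we apply the maximum principle to the $j$th exterior power of $\Psi$, whose spectral norm is $s_1\cdots s_j$. This yields
\[
 s_j(\Psi(0))^j\le\max_{|\lambda|=1}\prod_{i\le j}s_i(\Psi(\lambda))\le\frac{C^j}{j!}\le\Big(\frac{eC}j\Big)^j,
\]
which proves~\eqref{eq:weak}.

Finally, \eqref{eq:hol} is invariant under the substitutions $z\mapsto az+b$ with $a\ne0$, so we may normalize $\Omega$ as in Lemma~\ref{lem:holder}. We form $\Psi$ with the extension from that lemma and average the Hermitian bound.
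\end{proof}

Choosing $p=2+\log n$ in~\eqref{eq:lip} bounds the Lipschitz constant of $f$ in the spectral norm by $O(1+\log n)\|f'\|_\Omega$. By comparison, \eqref{eq:ck} and norm equivalence give $O(\sqrt n)\|f'\|_\Omega$.

\section{Application to trace formulas}\label{sec:trace}

Now let $A,E$ be bounded operators on a separable Hilbert space, with $E\in S_k$ for an integer $k\ge1$. Let $\Omega$ be a compact convex set containing $W(A)$ and $W(A+E)$. For $f$ analytic near $\Omega$, the Taylor remainder
\begin{align*}
 R_k(f;A,E)&:=f(A+E)-\sum_{j<k}\frac1{j!}D^jf\{A\}(E,\dots,E)\\
 &=\frac1{2\pi\ii}\oint f(\sigma)(\sigma I-A-E)^{-1}\big(E(\sigma I-A)^{-1}\big)^k\dd\sigma
\end{align*}
is of trace class. Here the contour surrounds $\Omega$.

If $A$ and $E$ are self-adjoint, then~\cite[Theorem 1.1]{PSS} provides $\xi\in L^1(\R)$ such that
\begin{equation}\label{eq:ssf}
 \tr R_k(q;A,E)=\int_\R q^{(k)}(t)\xi(t)\dd t,\qquad\|\xi\|_{L^1}\le c_k\|E\|_{S_k}^k,
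\end{equation}
for all $q\in C_c^\infty(\R)$, where $c_k$ depends only on $k$. The cases $k=1,2$ go back to Krein and Koplienko. Let $J$ be a compact interval containing $W(A)$ and $W(A+E)$. The remainder vanishes for $q$ supported off $J$. Hence $\xi$ is a polynomial on each component of $\R\setminus J$, and integrability forces it to be zero there. By a cutoff, \eqref{eq:ssf} then also holds for polynomials $q$. The next theorem removes the assumption of self-adjointness.

\begin{theorem}\label{thm:trace}
Let $A,E,\Omega$ be as at the beginning of this section, and let $\Omega$ have nonempty interior. Then there is $\eta\in L^1(\partial\Omega)$ such that
\[
 \tr R_k(f;A,E)=\int_{\partial\Omega}f^{(k)}(\sigma)\eta(\sigma)\,|\mathrm d\sigma|,\qquad
 \|\eta\|_{L^1}\le2^{k+1}c_k\|E\|_{S_k}^k,
\]
for all $f$ analytic near $\Omega$.
\end{theorem}
\begin{proof}
By Runge's theorem and the contour integral above, it suffices to treat polynomials. After a translation, $0$ is an interior point of $\Omega$. Since $R_k$ vanishes on polynomials of degree less than $k$, the formula $\ell(f^{(k)}):=\tr R_k(f;A,E)$ defines a linear functional on polynomials. Let $\xi_\theta$ be the function in~\eqref{eq:ssf} for the self-adjoint pair $A_\theta,E_\theta$. It is supported in $\Omega_\theta$ and satisfies $\|\xi_\theta\|_{L^1}\le c_k\|E\|^k_{S_k}$.

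Let $h$ be any extension of $g=f^{(k)}$, and let $H$ be an extension of $f$ with $\partial_w^kH=h$. The function
\[
 \lambda\mapsto\tr R_k\big(H(\lambda,\cdot);A+\lambda A^*,E+\lambda E^*\big)
\]
is a polynomial. Its value is $\ell(g)$ at $0$ and $\tr R_k(H_\theta;A_\theta,E_\theta)$ at $e^{2\ii\theta}$. Therefore
\begin{equation}\label{eq:tomography}
 \ell(g)=\frac1\pi\int_0^\pi(2e^{\ii\theta})^k\int_{\Omega_\theta}h_\theta(t)\xi_\theta(t)\dd t\dd\theta .
\end{equation}
Lemma~\ref{lem:ext} now gives $|\ell(g)|\le2^{k+1}c_k\|E\|_{S_k}^k\|g\|_{\partial\Omega}$. Hence $\ell$ is represented by a measure $\mu$ on $\partial\Omega$ whose total variation obeys the stated bound. It remains to show that $\mu$ is absolutely continuous with respect to arc length.

For $0<r<1$, put $\ell_r(g):=\ell(g(r\,\cdot))$ and $\xi_\theta^r(t):=r^{-1}\xi_\theta(t/r)$. The latter function is again supported in $\Omega_\theta$. Since $h(\lambda,rw)$ is an extension of $g(r\,\cdot)$, formula~\eqref{eq:tomography} and Lemma~\ref{lem:ext} imply
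\[
 |\ell(g)-\ell_r(g)|\le\frac{2^{k+1}}\pi\,\|g\|_{\partial\Omega}\int_0^\pi\|\xi_\theta-\xi_\theta^r\|_{L^1}\dd\theta .
\]
The integrand is lower semicontinuous in $\theta$, because the moments of $\xi_\theta$ are continuous in $\theta$ and all supports lie in a fixed bounded interval. It is also uniformly bounded and tends to zero for each $\theta$ as $r\to1$. By dominated convergence, $\ell-\ell_r$ is represented by a measure $\mu_r'$ on $\partial\Omega$ with $\|\mu_r'\|\to0$. On the other hand, Cauchy's formula gives
\[
 \ell_r(g)=\frac1{2\pi\ii}\oint_{\partial\Omega}g(\sigma)\Big(\int\frac{\mathrm d\mu(z)}{\sigma-rz}\Big)\mathrm d\sigma ,
\]
so $\ell_r$ is represented by an absolutely continuous measure $\mu_r$.

The measure $\mu-\mu_r-\mu_r'$ annihilates all polynomials. On a rectifiable Jordan curve, such a measure is absolutely continuous by the theorems of F.~and M.~Riesz~\cite[Chapter 3]{Duren}. Thus $\mu$ and $\mu_r'$ have the same singular part, and letting $r\to1$ shows that it is zero.
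\end{proof}

\end{document}
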